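# No-gap second-order conditions for optimal control problems with pure state and mixed constraints, without a rank condition on the state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize quadratic growth at weak local solutions of optimal control problems with several pure state constraints and mixed control-state constraints, without the usual linear independence of the active constraints at their respective orders. We assume Robinson's qualification, linear independence of the mixed constraints among themselves, finitely many boundary arcs and touch points, and strict complementarity on boundary arcs near junction times. At finitely many times we also need nontangentiality and one-sided regularity of the control. Sufficiency uses one more hypothesis, which is void if there is at most one mixed constraint. Multipliers need not be unique, the control may jump, and the strengthened Legendre–Clebsch condition is not assumed. The curvature term is obtained by spreading the jumps of the costate over a fast time variable. It can be nonzero for first-order constraints and at the ends of boundary arcs.

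*MSC:* 49K15; 90C48

*Keywords:* Optimal control; State constraint; Mixed constraint; Rank condition; Curvature term; Quadratic growth

## 1. Introduction

We consider the optimal control of an ordinary differential equation under pure state constraints and mixed control-state constraints. We look for a second-order condition that is necessary and sufficient for quadratic growth of the cost.

For mixed constraints with independent gradients, such conditions are due to Osmolovskii, see [12]. Pure state constraints bring in the curvature term discovered by Kawasaki [11]. Necessary conditions with terms of this kind hold under weak qualifications [13, 8], but come without a matching sufficient condition. Abstract no-gap conditions, as in [5], leave the curvature of the feasible set to be computed.

Bonnans and Hermant [4, Theorem 6.1 and Corollary 6.2] closed the gap for several state constraints of arbitrary orders with finitely many junctions. They assume a continuous control, the strengthened Legendre–Clebsch condition, and a *rank condition*: after each active constraint has been differentiated in time until the control appears, the control gradients are linearly independent. The theory was extended to integral equations and nonunique multipliers in [1], and to Pontryagin and bounded strong minima in [2, 3]. In these works the necessary condition still rests on surjectivity of the linearized constraints around the boundary arcs. The only curvature comes from touch points of constraints of order at least two.

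The rank condition fails whenever more constraints are active than there are controls. It also fails when a first-order constraint is reached while the only control acting on it is saturated. Our aim is to remove it. Theorem 5.1 and Corollary 5.2 give no-gap conditions under the hypotheses (A0)–(A4) summarized in the abstract. The rank condition may fail on whole arcs. It may also fail at junction times, provided these are nontangential in the sense of (A3). The necessary condition and the characterization of [4] are special cases (Proposition 6.2). The curvature term is new, and Example 6.3 shows that the term of [4] would give a false statement here.

There are two new ingredients. The first is the *unfolding* of an atom of the multiplier, which defines the curvature term. The second is an averaging of critical directions on a graded mesh, which takes the place of controllability where the rank condition fails. The other tools are borrowed. Relaxation is used to obtain second-order conditions with multipliers satisfying a minimum condition in [2], and together with penalization in [10]. The insertion of intervals into the time axis goes back to Dubovitskii and Milyutin. For jumps of the costate at nonregular points in first-order theory, see [7].

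Section 2 sets up the problem. Section 3 contains the hypotheses on junctions and the definition of the curvature term. Critical directions are approximated in Section 4. The main result is stated and proved in Section 5. Section 6 gives explicit formulas and two examples.

## 2. Framework

Controls belong to $L^\infty(0,T;\mathbb R^m)$ and states to $W^{1,\infty}(0,T;\mathbb R^d)$. The problem is

$$
(\mathcal P)\qquad \min\ J(u):=\int_0^T\ell(u,y)\,dt+\phi(y(T)),\qquad \dot y=f(u,y),\quad y(0)=y_0,
$$

$$
g_i(y(t))\le0\ \text{ for all }t\ \ (1\le i\le r),\qquad c_j(u(t),y(t))\le0\ \text{ for a.a. }t\ \ (1\le j\le r').
$$

We assume throughout:

**(A0)** The mappings $\ell,\phi,f,g,c$ are $C^2$, with locally Lipschitz second derivatives.

Time-dependent data are covered by adding a clock variable. In Sections 2–5 we take $\ell=0$ in the proofs. This is achieved by adding one state variable, and affects none of the statements.

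Fix a feasible trajectory $(\bar u,\bar y)$. For $\alpha\ge0$ consider the property

$$
J(u)\ge J(\bar u)+\alpha\|u-\bar u\|_2^2\quad\text{for all feasible $u$ in an $L^\infty$-neighborhood of }\bar u. \tag{2.1}
$$

We call $\bar u$ a *local solution* if (2.1) holds with $\alpha=0$. *Quadratic growth* means that it holds with some $\alpha>0$.

**Notation.** Multipliers are row vectors, vector inequalities are componentwise, and $x_+=\max(x,0)$. Data written without arguments are evaluated along $(\bar u,\bar y)$. The positive constants $C,\beta$ may change from line to line. We set

$$
\bar g=g(\bar y),\quad \bar c=c(\bar u,\bar y),\quad \Delta_i=\{t:\bar g_i(t)=0\},\quad g^{(1)}(u,y)=g_y(y)f(u,y).
$$

For $v\in L^2$, let $z_v$ solve $\dot z=f_yz+f_uv$, $z(0)=0$. Put $h^v=g_yz_v$ and $\omega^v=c_uv+c_yz_v$. Then $\dot h^v=g^{(1)}_uv+g^{(1)}_yz_v$.

### 2.1. Constraint qualification

**(A1)** There is $\beta>0$ such that:

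(i) the vectors $c_{j,u}(t)$ with $\bar c_j(t)\ge-\beta$ are linearly independent, uniformly for a.a. $t$;

(ii) for some $\hat v\in L^\infty$, we have $\bar g+h^{\hat v}\le-\beta$ everywhere and $\bar c+\omega^{\hat v}\le-\beta$ a.e.

Uniform independence means that the matrix with these rows has a uniformly bounded right inverse. Condition (ii) is Robinson's qualification. These are the hypotheses of the *first-order* condition [4, Theorem 2.5].

**Lemma 2.1.** *Let $\ell=0$ and assume (A1) and (2.1). There are $\delta,K>0$ with the following property. Let $u_l$ be finitely many controls with $\|u_l-\bar u\|_\infty\le2\delta$, let $\theta_l\ge0$ be measurable weights with sum 1, and let $\dot y=\sum_l\theta_lf(u_l,y)$, $y(0)=y_0$. Then*

$$
\phi(y(T))+K\max_{i,t}g_i(y(t))_++\int_0^T\sum_l\theta_l\big(K|c(u_l,y)_+|-\alpha|u_l-\bar u|^2\big)dt\ge\phi(\bar y(T)). \tag{2.2}
$$

*Proof.* Consider first a single control $u$, with state $y$. By (A1)(i) there is $\hat w\in L^\infty$ with $c_{j,u}\hat w=-1$ whenever $\bar c_j\ge-\beta$. Let $e=\max_j(c_j)_+$, and define a trajectory by the feedback $u'=u+2e(u,y')\hat w$. For small $\delta$ it satisfies the mixed constraints. Gronwall's lemma gives

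$$
\|u'-u\|_\infty\le C\delta,\qquad \|u'-u\|_1+\|y'-y\|_\infty\le C\|e(u,y)\|_1 .
$$

Under (A1)(ii), Robinson's theorem [14] bounds the $L^\infty$-distance to the feasible set, near $\bar u$, by a multiple of the constraint violation. So there is a feasible $u''$ with $\|u''-u'\|_\infty\le C\|g(y')_+\|_\infty$. Apply (2.1) to $u''$. Since $J-\alpha\|\cdot-\bar u\|_2^2$ is Lipschitz for the $L^1$ norm near $\bar u$, we get (2.2).

The general case follows by switching rapidly among the $u_l$ in the proportions $\theta_l$. By the relaxation theorem [16], the states converge uniformly and the integrals converge. □

### 2.2. Multipliers and the minimum condition

Let $H(u,y,p)=\ell(u,y)+pf(u,y)$ and $H^0=H+\lambda c$. A *multiplier* is a triple $(p,\mu,\lambda)$ in which $\mu_i$ is a nonnegative measure on $\Delta_i$, $\lambda\in L^\infty$, $\lambda\ge0$, $\lambda\bar c=0$ a.e., and

$$
p(t)=\phi_y+\int_t^TH^0_y\,dt'+\int_{(t,T]}d\mu\,g_y,\qquad H^0_u=0\ \text{ a.e.}
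$$

The corresponding Hessian of the Lagrangian is

$$
Q(v)=\int_0^TD^2_{(u,y)}H^0(v,z_v)^2dt+\phi_{yy}(z_v(T))^2+\int_{[0,T]}d\mu\,g_{yy}(z_v)^2 .
$$

The *critical cone* is

$$
\mathcal C=\{v\in L^2:\ DJ(\bar u)v\le0,\ \ h_i^v\le0\text{ on }\Delta_i,\ \ \omega_j^v\le0\text{ a.e. on }\{\bar c_j=0\},\ \text{for all }i,j\}.
$$

For any multiplier, $DJ(\bar u)v=-\int d\mu\,h^v-\int\lambda\omega^v dt$. Hence the first inequality in the definition of $\mathcal C$ can be replaced by

$$
h_i^v=0\ \text{ on }\operatorname{supp}\mu_i,\qquad \lambda_j\omega_j^v=0\ \text{ a.e.},\qquad\text{for all } i,j. \tag{2.3}
$$

We say that a row vector $P$ satisfies $\mathrm{Min}(\alpha,\delta)$ at $(u^*,y^*)$ if

$$
H(u,y^*,P)\ge H(u^*,y^*,P)+\alpha|u-u^*|^2\quad\text{whenever } c(u,y^*)\le0,\ |u-u^*|\le\delta .
$$

Let $\mathcal M_\alpha$ be the set of multipliers such that, for some $\delta>0$ and a.a. $t$, $p(t)$ satisfies $\mathrm{Min}(\alpha,\delta)$ at $(\bar u(t),\bar y(t))$.

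**Lemma 2.2.** *Assume (A1)(i). Let $(u^*,y^*)$ be in the essential range of $(\bar u,\bar y)$, and let $P$ satisfy $\mathrm{Min}(\alpha,\delta)$ there, with Karush–Kuhn–Tucker (KKT) multiplier $\Lambda$. If $c(u,y)\le0$, and $a=u-u^*$ and $b=y-y^*$ are small, then*

$$
\tfrac12H^0_{uu}(u^*,y^*,P,\Lambda)(a)^2-\Lambda c(u,y)\ge\alpha|a|^2-C\mathcal R(a,b),
$$

*where $\mathcal R(a,b)=|a|^3+|a||b|+|b|^2$. The estimate is uniform in $(u^*,y^*)$ and in bounded $P$.*

*Proof.* By (A1)(i) and the implicit function theorem, there is $u'$ with $|u'-u|\le C|b|$ such that $c_j(u',y^*)=c_j(u,y)$ whenever $c_j(u^*,y^*)\ge-\beta/2$. The other components of $c(u',y^*)$ are negative. Therefore

$$
\alpha|u'-u^*|^2\le H^0(u',y^*,P,\Lambda)-H^0(u^*,y^*,P,\Lambda)-\Lambda c(u,y).
$$

Expand to second order, using $H^0_u(u^*,y^*,P,\Lambda)=0$. □

## 3. Junction points and the curvature term

### 3.1. Junction points

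A time is a *junction time* of a constraint if it has no neighborhood in $[0,T]$ on which the function $\bar g_i$ (or $\bar c_j$) is a.e. zero, and none on which it is a.e. below a negative constant. The set $Z$ of all junction times is closed.

**(A2)** Each $\Delta_i$ has finitely many components. These are intervals of positive length (*boundary arcs*) or points of $(0,T)$ (*touch points*). There are a neighborhood $O$ of $Z$ and a multiplier such that, for each $i$, $\operatorname{supp}\mu_i$ contains the part of the boundary arcs of $g_i$ lying in $O$.

Ends of boundary arcs in $(0,T)$ are *entry* and *exit* times. By (2.3), $h_i^v=0$ on the part in $O$ of the boundary arcs of $g_i$, for all $v\in\mathcal C$. A touch point $\tau$ of $g_i$ is *avoidable* if $h_i^v(\tau)<0$ for some $v\in\mathcal C$. In that case $\mu_i(\{\tau\})=0$ for every multiplier.

Set $g_i^{(0)}=g_i$ and $g_i^{(k+1)}=g^{(k)}_{i,y}f$. We say that $g_i$ has *order at least* $q$ at $\tau$ if $g_i^{(0)},\dots,g_i^{(q-1)}$ are $C^2$ functions of $y$ alone for $y$ near $\bar y(\tau)$. This always holds for $q=1$. By direct differentiation, as in [4, Lemma 2.2], $h_i^v$ is then in $H^q$ near $\tau$, and

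$$
(h_i^v)^{(k)}=g^{(k)}_{i,y}z_v\quad(k<q),\qquad (h_i^v)^{(q)}=g^{(q)}_{i,u}v+g^{(q)}_{i,y}z_v . \tag{3.1}
$$

The *rank condition* holds at $\tau$ if each $g_i$ active at $\tau$ has order at least some $q_i$, and if the vectors $g^{(q_i)}_{i,u}(t)$ for these $i$, together with the $c_{j,u}(t)$ such that $\bar c_j(t)\ge-\beta$, are uniformly independent for some $\beta>0$ and a.a. $t$ near $\tau$. A junction time at which it fails is called *degenerate*.

Let $\mathcal T$ be the set consisting of the degenerate junction times and the unavoidable touch points.

**(A3)** (i) Near each unavoidable touch point $\tau$ of $g_i$, we have $\bar g_i(t)\le-\beta(t-\tau)^2$.

(ii) The degenerate junction times are finitely many and lie in $(0,T)$. On each side of such a time $\tau$, and near it, each $\bar c_j$ either vanishes or satisfies $\bar c_j(t)\le-\beta|t-\tau|$. If $\tau$ is an entry or exit time of $g_i$, then near $\tau$ on the inactive side

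$$
\bar g_i(t)\le-\beta|t-\tau|^{\max(2,\,2q-1)}
$$

for some $q$ such that $g_i$ has order at least $q$ at $\tau$.

(iii) On each side of each $\tau\in\mathcal T$, the control $\bar u$ is Lipschitz near $\tau$, and its continuous extension has a one-sided derivative at $\tau$.

By (iii), the one-sided values $\dot{\bar g}(\tau^\pm)$, $\ddot{\bar g}(\tau^\pm)$ and $\dot{\bar c}(\tau^\pm)$ exist for $\tau\in\mathcal T$. A state constraint active at $\tau$ is *flat* at $\tau^\pm$ if $\dot{\bar g}_i(\tau^\pm)=\ddot{\bar g}_i(\tau^\pm)=0$. Otherwise it is *sharp*, and $\bar g_i\le-\beta(t-\tau)^2$ on that side. A mixed constraint with $\bar c_j(\tau^\pm)=0$ is *flat* at $\tau^\pm$ if $\dot{\bar c}_j(\tau^\pm)=0$. Otherwise it is *sharp*, and $\bar c_j\le-\beta|t-\tau|$ on that side.

### 3.2. Unfolding a jump of the costate

Fix a multiplier in $\mathcal M_0$ and $\tau\in\mathcal T$. Let $\nu=\mu(\{\tau\})$, so that $p(\tau^-)=p(\tau^+)+\nu g_y$. By (A1)(i) and $H^0_u=0$, the essential limits $\lambda(\tau^\pm)$ exist.

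The vector $p(\tau^\pm)$ satisfies $\mathrm{Min}(0,\delta)$ at $(\bar u(\tau^\pm),\bar y(\tau))$ for small $\delta$, with KKT multiplier $\lambda(\tau^\pm)$. Indeed, by (A1)(i), a nearby control value that is feasible for $\bar y(\tau)$ is a limit of values feasible for $\bar y(t)$ as $t\to\tau^\pm$.

Below, $s\in\mathbb R$ is a fast time. **In expressions involving $s$, the data are evaluated at $\tau^\pm$, where $\pm$ is the sign of $s$.**

**Definition 3.1.** Let $\sigma$ be a nonnegative, compactly supported, $\mathbb R^r$-valued measure on $\mathbb R$ with $\sigma(\mathbb R)=\nu$. Set

$$
M(s)=\sigma((s,\infty))-\nu\mathbf 1_{s<0},\qquad P(s)=p(\tau^\pm)+M(s)g_y .
$$

We call $\sigma$ an *unfolding* at $\tau$ if:

(a) $\sigma_i$ vanishes on $\{\pm s>0\}$ whenever $\dot{\bar g}_i(\tau^\pm)\ne0$;

(b) for some $\delta>0$ and a.a. $s$, $P(s)$ satisfies $\mathrm{Min}(0,\delta)$ at $(\bar u(\tau^\pm),\bar y(\tau))$.

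Let $\Lambda(s)$ be the unique KKT multiplier in (b), and $N(s)=\Lambda(s)-\lambda(\tau^\pm)$. The *curvature term* at $\tau$ is

$$
\kappa_\tau(x)=\sup_\sigma\kappa_\tau[\sigma](x),\qquad \kappa_\tau[\sigma](x)=2\int_{\mathbb R}\big(M(s)g^{(1)}_y+N(s)c_y\big)(x+sf)\,ds, \tag{3.2}
$$

where $x\in\mathbb R^d$ and the supremum is over all unfoldings.

Subtracting the two KKT equations gives

$$
M(s)g^{(1)}_u+N(s)c_u=0. \tag{3.3}
$$

So $N$, like $M$, is bounded and has compact support. The Dirac mass $\nu\delta_0$ is an unfolding, hence $\kappa_\tau(x)\in[0,+\infty]$. By Fubini's theorem, every locally absolutely continuous $F:\mathbb R\to\mathbb R^r$ satisfies

$$
\int d\sigma\,F=\nu F(0)+\int M(s)F'(s)\,ds. \tag{3.4}
$$

## 4. Approximation of critical directions

In this section (A1)–(A3) hold.

### 4.1. Junction times where the rank condition holds

Call $v\in\mathcal C$ *tame* if it has the following two properties.

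- We have $h_i^v(\tau)<0$ at every avoidable touch point $\tau$ of each $g_i$.
- Near every nondegenerate junction time $\tau$, we have $\omega_j^v\le C|\bar c_j|$ a.e. for all $j$, and $h_i^v=0$ if $\tau$ is an entry or exit time of $g_i$.

**Lemma 4.1.** *Tame directions are dense in $\mathcal C$.*

The proof uses a finite-dimensional correction, in the spirit of Dmitruk's density lemma [6].

*Proof.* Let $v\in\mathcal C$. After adding a small critical direction, we may assume the first property.

By (A2) and (A3)(ii), degenerate junction times are isolated in $Z$. The others therefore form a compact set. Some neighborhood of this set is a finite union of nonoverlapping closed intervals $E\subset O$ with two properties. No junction time of a state constraint is interior to $E$. The uniform independence in the rank condition holds on $E$, for a family of state constraints containing all those active somewhere on $E$. We modify $v$ on each $E$, keeping $z_v$ fixed at its ends.

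At time $t\in E$, let $G$ be the column formed by the $g_i^{(q_i)}$ of this family and the $c_j$ with $\bar c_j(t)\ge-\beta$. The matrix $L=G_u^\top(G_uG_u^\top)^{-1}G_y$ is bounded. With $\xi=v+Lz_v$,

$$
\dot z_v=(f_y-f_uL)z_v+f_u\xi,\qquad G_uv+G_yz_v=G_u\xi .
$$

Replacing $\xi$ by $\vartheta\xi$, with $\vartheta$ scalar, preserves the state at the right end of $E$ iff $\int_E\vartheta F=\int_EF$. Here $F\in L^1(E;\mathbb R^d)$ is given by variation of constants.

Let $A_n$ be the set of $t\in E$ such that $\operatorname{dist}(t,\partial E)\ge1/n$, $|\xi(t)|\le n$, and no $\bar c_j(t)$ lies in $(-1/n,0)$. These sets increase to $E$, up to a null set. The subspaces $\{\int_{A_n}\vartheta F:\vartheta\in L^\infty\}$ of $\mathbb R^d$ increase, so they are constant from some index $n_1$ on. The vector

$$
\int_{E\setminus A_n}F=\lim_{n'\to\infty}\int_{A_{n'}\setminus A_n}F
$$

lies in this subspace and tends to 0. It thus equals $\int\vartheta_n'F$, with $\vartheta_n'$ vanishing outside $A_{n_1}$ and $\|\vartheta'_n\|_\infty\to0$.

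Take $\vartheta_n=\mathbf 1_{A_n}+\vartheta_n'$, which is nonnegative for large $n$. Let $z_n$ be the resulting state, and $v_n=\vartheta_n\xi-Lz_n$. Then $v_n$ is bounded on $E$ and $v_n\to v$ in $L^2$. The functions $(h_i^v)^{(q_i)}$, and $\omega_j^v$ on $\{\bar c_j\ge-\beta\}$, are multiplied by $\vartheta_n$.

If $E\subset\Delta_i$, then $h_i^v=0$ on $E$, and by (3.1) this remains true for $v_n$. Otherwise $\Delta_i\cap E\subset\partial E$. Thus $h_i^{v_n}=h_i^v$ on $\Delta_i$, and $v_n\in\mathcal C$ by (2.3). At an entry or exit time in $\partial E$, the derivatives of $h_i^{v_n}$ of order less than $q_i$ vanish, and $\vartheta_n=0$ nearby. Hence $h_i^{v_n}=0$ nearby. Finally, on $E$ the function $\omega_j^{v_n}$ is bounded, and it is nonpositive where $\bar c_j>-1/n$. So $v_n$ is tame. □

### 4.2. Averaging on a graded mesh

For $\tau\in\mathcal T$ and $x\in\mathbb R^d$, let $\Pi(\tau^\pm,x)$ be the polyhedron of those $w\in\mathbb R^m$ such that, with data at $\tau^\pm$,

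$$
\begin{aligned}
g^{(1)}_{i,u}w+g^{(1)}_{i,y}x&=0&&\text{if $g_i$ is flat at $\tau^\pm$ and $\tau$ is not a touch point of }g_i,\\
c_{j,u}w+c_{j,y}x&\le0&&\text{if $c_j$ is flat at }\tau^\pm.
\end{aligned} \tag{4.1}
$$

**Lemma 4.2.** *Let $v\in\mathcal C$. There are $\varepsilon_k\downarrow0$, $v_k\in L^\infty$ and $w(\tau^\pm)\in\Pi(\tau^\pm,z_v(\tau))$, $\tau\in\mathcal T$, with the following properties, where $V_k(\tau^\pm)=\{t:0<\pm(t-\tau)<\varepsilon_k^{2/3}/2\}$.*

*(i) $v_k\to v$ in $L^2$, $\varepsilon_k\|v_k\|_\infty\to0$, and $DJ(\bar u)v_k\le o(\varepsilon_k)$.*

*(ii) $v_k$ is constant on $V_k(\tau^\pm)$, and this constant tends to $w(\tau^\pm)$.*

*(iii) $\frac12\bar g_i+\varepsilon_kh_i^{v_k}\le o(\varepsilon_k^2)$, uniformly outside those $V_k(\tau^\pm)$ for which $g_i$ is sharp.*

*(iv) The integral of $(\frac12\bar c_j+\varepsilon_k\omega_j^{v_k})_+$, outside those $V_k(\tau^\pm)$ for which $c_j$ is sharp, is $o(\varepsilon_k^2)$.*

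*Proof.* We treat a tame $v$. The constants in (ii) will belong to $\Pi(\tau^\pm,z_v(\tau))$ and be bounded by $C|z_v(\tau)|$, with $C$ independent of $v$. Lemma 4.1, a diagonal choice and extraction of a subsequence then give the general statement. Write $z,h,\omega$ for $z_v,h^v,\omega^v$.

*Step 1: behavior near $\mathcal T$.* Fix $\gamma>0$ so small that the intervals $[\tau-\gamma,\tau+\gamma]$ are disjoint, and that the local properties of Section 3.1 and the following ones hold on each half of them.

Constraints inactive at $\tau^\pm$ stay below a negative constant. If $\tau$ is an avoidable touch point of $g_i$, then $h_i<0$; by (A3)(i) this covers all flat touch points. If $c_j$ is flat, then $\omega_j\le C|\bar c_j|$, by tameness or because $\bar c_j$ vanishes on that side. For each $g_i$ occurring in (4.1), either $h_i=0$ on that side, or $\bar g_i<0$ there and

$$
g^{(1)}_{i,u}=0,\qquad h_i(\tau)=\dot h_i(\tau)=0,\qquad h_i^2=o(|\bar g_i|)\ \text{ as }t\to\tau^\pm. \tag{4.2}
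$$

Indeed, $h_i=0$ follows from (A2) or from tameness, except on the inactive side of a degenerate entry or exit time. There, flatness forces $q\ge2$ in (A3)(ii). Since $h_i\in H^q$ vanishes on the other side, $h_i=o(|t-\tau|^{q-1/2})$, which gives (4.2).

*Step 2: the mesh.* For a large integer $n_0$, put $\rho=\gamma n_0^{-1/3}$ and $\varepsilon=\rho^{3/2}$. Divide each side into the cells

$$
E_n=\{t:\ \rho(n-1)^{1/3}<\pm(t-\tau)<\rho n^{1/3}\},\qquad1\le n\le n_0 .
$$

Their lengths satisfy $\frac13\rho n^{-2/3}\le l_n\le\rho n^{-2/3}$. Let $\eta_n=l_n+\int_{E_n}|v|$. Then

$$
\sum_nl_n\eta_n\le C\rho^2+\varepsilon\sum_nn^{-1}\|v\|_{L^2(E_n)}=o(\varepsilon), \tag{4.3}
$$

because the sequence $(\|v\|_{L^2(E_n)})_n$ is bounded in $\ell^2$ and tends to zero uniformly in $n$.

*Step 3: the new direction $\tilde v$.* On $E_n$, $n\ge2$, let $\tilde v$ be the mean of $v$ over $E_n$.

Let $\bar w$ be the mean of $v$ over $E_1$. Average the relations of Step 1 over $E_1$. The coefficients are Lipschitz, and $z$ oscillates by $O(\eta_1)$. Hence $\bar w$ satisfies (4.1), for $x=z(\tau)$, up to an error $O(\eta_1)$. The right-hand sides for which a finite linear system is solvable form a closed set, so $\Pi:=\Pi(\tau^\pm,z(\tau))$ is nonempty. By Hoffman's lemma [9], the distance to a nonempty polyhedron is at most a constant times the residual. This gives $w'\in\Pi$ with $|w'-\bar w|=O(\eta_1)$.

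By the Minkowski–Weyl decomposition, $w'=w+w''$, where $w''$ is in the recession cone of $\Pi$ and $w$ is a convex combination of points chosen in the minimal faces of $\Pi$. These faces are solution sets of subsystems of (4.1) taken as equations. We may therefore arrange $|w|\le C|z(\tau)|$, with $C$ depending only on the matrices.

Set $\tilde v=w$ on the half of $E_1$ adjacent to $\tau$, and $\tilde v=w+2w''$ on the other half. Both values lie in $\Pi$. For all $n\ge1$,

$$
\int_{E_n}(\tilde v-v)=O(l_n\eta_n),\qquad l_n|\tilde v|\le C\eta_n\ \text{ on }E_n. \tag{4.4}
$$

In particular, uniformly in $n$,

$$
\varepsilon|\tilde v|\le C\big(\varepsilon+\rho n^{1/3}\|v\|_{L^2(E_n)}\big)=o(\rho n^{1/3})\quad\text{on }E_n. \tag{4.5}
$$

Outside the intervals $[\tau-\gamma,\tau+\gamma]$, set $\tilde v=v\mathbf 1_{|v|\le B}$. We let $B\to\infty$ and $\varepsilon B\to0$, the latter so slowly that

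$$
\int_{|v|>B}|v|\le B^{-1}\int_{|v|>B}|v|^2=o(\varepsilon).
$$

*Step 4: the state.* We have $\tilde v\to v$ in $L^2$ and $\varepsilon\|\tilde v\|_\infty\to0$. Let $\tilde z,\tilde h,\tilde\omega$ correspond to $\tilde v$, and let $\Phi$ be a fundamental matrix for $f_y$. On each side $\Phi^{-1}f_u$ is Lipschitz, so (4.4) gives $\int_{E_n}\Phi^{-1}f_u(\tilde v-v)=O(l_n\eta_n)$. By (4.3),

$$
\tilde z-z=o(\varepsilon)\quad\text{uniformly outside the open cells}. \tag{4.6}
$$

This proves (i). Within $E_n$, both $z$ and $\tilde z$ oscillate by $O(\eta_n)$. Consequently, the following hold up to errors $O(\eta_n)+o(\varepsilon)$:

- on $E_n$, $n\ge2$, the functions $\dot{\tilde h}$ and $\tilde\omega$ equal the means over $E_n$ of $\dot h$ and $\omega$;
- on $E_1$, they equal $g^{(1)}_u\tilde v+g^{(1)}_yz(\tau)$ and $c_u\tilde v+c_yz(\tau)$, with data at $\tau^\pm$.

*Step 5: flat constraints.* Let $g_i$ occur in (4.1). In both cases of Step 1, $\dot{\tilde h}_i-\dot h_i=O(\eta_n)+o(\varepsilon)$ on $E_n$. By (4.3) and (4.6), $\tilde h_i-h_i=o(\varepsilon)$ on the whole side. This gives (iii) if $h_i=0$. In case (4.2), use $\frac12\bar g_i+\varepsilon h_i\le\varepsilon^2h_i^2/(2|\bar g_i|)$ near $\tau$. Outside any fixed neighborhood of $\tau$, the left side is negative for small $\varepsilon$.

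If $c_j$ is flat, Step 4 and the Lipschitz continuity of $\bar c_j$ give $\tilde\omega_j\le C|\bar c_j|+O(\eta_n)+o(\varepsilon)$ on $E_n$. Then (iv) follows from (4.3).

*Step 6: sharp constraints.* Let $|t-\tau|\ge\rho/2$, so that $\varepsilon\le(2|t-\tau|)^{3/2}$. If $g_i$ is sharp, then $\tilde h_i(\tau)\le o(\varepsilon)$, and the Cauchy–Schwarz inequality gives

$$
\varepsilon\tilde h_i(t)\le o(\varepsilon^2)+C\big(\|\tilde v\|_{L^2(\tau-\gamma,\tau+\gamma)}+\gamma^{1/2}\big)(t-\tau)^2 .
$$

Here $C$ does not depend on $\gamma$, once $\varepsilon$ is small. If $\gamma$ was chosen small enough, the last term is at most $\frac12|\bar g_i(t)|$. If $c_j$ is sharp, (4.5) gives $\varepsilon\tilde\omega_j=o(1)|t-\tau|\le\frac12|\bar c_j|$.

*Step 7: remaining cases.* Inactive constraints and avoidable touch points satisfy (iii) and (iv) by Step 1. Outside the intervals $(\tau-\gamma,\tau+\gamma)$, tameness and compactness give $\frac12\bar g+\varepsilon h\le0$ for small $\varepsilon$. They also give $\frac12\bar c+\varepsilon\omega\le0$ where $|v|\le B$. On the set $\{|v|>B\}$, of measure $o(\varepsilon)$, the function $\tilde\omega$ is bounded. We conclude by (4.6). □

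## 5. No-gap second-order optimality conditions

### 5.1. Main result

For a multiplier in $\mathcal M_0$, define

$$
\Omega(v)=Q(v)+\sum_{\tau\in\mathcal T}\kappa_\tau(z_v(\tau)).
$$

The sufficient condition uses one more hypothesis. Once a multiplier exists, it is automatic if $r'\le1$.

**(A4)** Either some multiplier has, for a.a. $t$, at most one index $j$ with $\bar c_j(t)=\lambda_j(t)=0$; or $H^0_{uu}$ is a.e. positive semidefinite for every multiplier in $\mathcal M_0$.

**Theorem 5.1.**

*(i) (Necessary condition) Assume (A0)–(A3), and let (2.1) hold with $\alpha\ge0$. Then for every $v\in\mathcal C$ there is a multiplier in $\mathcal M_\alpha$ such that $\Omega(v)\ge2\alpha\|v\|_2^2$.*

*(ii) (Sufficient condition) Assume (A0), (A1)(i) and (A4). Let $\mathcal T$ be any finite subset of $(0,T)$ at which $\bar u$ has the regularity in (A3)(iii). Suppose that*

$$
\begin{gathered}
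\mathcal M_\alpha\ne\emptyset\ \text{ for some }\alpha>0,\ \text{ and}\\
\text{for every }v\in\mathcal C\setminus\{0\},\ \ \Omega(v)>0\ \text{ for some multiplier in }\mathcal M_0 .
\end{gathered} \tag{5.1}
$$

*Then quadratic growth holds.*

**Corollary 5.2.** *Under (A0)–(A4), quadratic growth holds at $\bar u$ if and only if (5.1) holds.*

The corollary is immediate; part (i) with $v=0$ shows that $\mathcal M_\alpha\neq\emptyset$.

### 5.2. Proof of the necessary condition

Let $v\in\mathcal C$ and $z=z_v$. Take $\varepsilon=\varepsilon_k$, $v_k$ and $w=w(\tau^\pm)$ from Lemma 4.2, and $\delta,K$ from Lemma 2.1.

*Step 1: an extended time axis.* For $\tau\in\mathcal T$, set

$$
Y(\tau,s)=s\dot{\bar c}+c_uw+c_yz(\tau).
$$

On the sides where $g_i$ is sharp and $\dot{\bar g}_i(\tau^\pm)=0$, set

$$
X_i(\tau,s)=\tfrac12s^2\ddot{\bar g}_i+s\big(g^{(1)}_{i,u}w+g^{(1)}_{i,y}z(\tau)\big).
$$

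This is a strictly concave parabola. Set $X_i=0$ on the other sides.

Let $W_k=\bigcup_{\tau\in\mathcal T}[\tau-R\varepsilon,\tau+R\varepsilon]$. We fix $R$ so large that the vertices of these parabolas lie in $(-R,R)$, and that $\frac12\bar c_j+\varepsilon\omega_j^{v_k}\le0$ on $V_k(\tau^\pm)\setminus W_k$ whenever $c_j$ is sharp. The latter is possible because $\omega^{v_k}$ is uniformly bounded on $V_k(\tau^\pm)$.

Replace each $\tau\in\mathcal T$ by the interval $\{\tau\}\times[-R,R]$. This produces a compact interval $\hat I$. Call the inserted points *fast* and the others *slow*, and let $\chi$ be the indicator function of the slow points. At fast points, $\bar u,\bar y,z$ and the data take their values at $\tau^\pm$. At slow points, put $X=0$ and $Y=0$.

Let $\hat\Delta_i$ consist of the slow points of $\Delta_i$ and, for each $\tau\in\mathcal T\cap\Delta_i$, of the point $(\tau,0)$ and the closed halves of the inserted interval on which $\dot{\bar g}_i(\tau^\pm)=0$. Slow contact points can accumulate at $\tau$ only from a flat side. So $\hat\Delta_i$ is compact and $X_i$ is continuous on it.

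By (A1)(i), there is a bounded measurable $m\times r'$ matrix $S$ on $\hat I$ whose columns for inactive $j$ are zero, and whose other columns form a right inverse of the matrix of active gradients $c_{j,u}$.

A *variation* is a finite, possibly empty, family of bounded measurable functions $(\theta_l,u_l)$ on $\hat I$ with $\theta_l\ge0$, $|u_l-\bar u|\le\delta$ and $c(u_l,\bar y)\le0$. It determines $\xi\in L^1(\hat I)$ and an absolutely continuous $\zeta$, with $\zeta(0)=0$, through the linear system

$$
\begin{aligned}
\zeta'&=\chi\big(f_y\zeta+\tfrac12D^2f(v,z)^2\big)+f_u\xi+\sum_l\theta_l\big(f(u_l,\bar y)-f(\bar u,\bar y)\big),\\
\xi&=-S\big[\chi\big(c_y\zeta+\tfrac12D^2c(v,z)^2\big)+Y\big].
\end{aligned} \tag{5.2}
$$

Define

$$
\begin{aligned}
\Gamma_0&=\phi_y\zeta(T)+\tfrac12\phi_{yy}(z(T))^2-\alpha\|v\|_2^2-\alpha\int_{\hat I}\sum_l\theta_l|u_l-\bar u|^2,\\
\Gamma_i&=g_{i,y}\zeta+\tfrac12g_{i,yy}(z)^2+X_i\ \in C(\hat\Delta_i).
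\end{aligned}
$$

Steps 2–4 show that every variation satisfies

$$
\Gamma_0+K\max_{i\ge 1}\max_{\hat\Delta_i}(\Gamma_i)_+\ge0, \tag{5.3}
$$

where a maximum over the empty set is zero.

*Step 2: perturbed trajectories.* Define $\pi_k:[0,T]\to\hat I$ by $\pi_k(t)=t$ outside $W_k$, and $\pi_k(\tau+\varepsilon s)=(\tau,s)$ for $|s|\le R$. Let $\psi_k=1$ outside $W_k$, and $\psi_k=1/\varepsilon$ on $W_k$. For $F\in L^1(\hat I)$, uniformly in $t$,

$$
\int_0^t\psi_k\,F\circ\pi_k=\int_0^{\pi_k(t)}F+o(1). \tag{5.4}
$$

Let $\xi_k=\xi\mathbf 1_{|\xi|\le\varepsilon^{-1/2}}$. Since $\xi$ is bounded on the fast points, $\xi_k=\xi$ there for large $k$. Put

$$
u^k=\bar u+\varepsilon v_k+\varepsilon^2\psi_k\,\xi_k\circ\pi_k .
$$

Then $\|u^k-\bar u\|_\infty\to0$ and $(u^k-\bar u)/\varepsilon\to v$ in $L^2$. We apply Lemma 2.1 to the controls $u_l\circ\pi_k$ with weights $\varepsilon^2\psi_k\,\theta_l\circ\pi_k$, giving the remaining weight to $u^k$. Let $y^k$ be the state.

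By Gronwall's lemma, $\zeta_k=(y^k-\bar y-\varepsilon z_{v_k})/\varepsilon^2$ is bounded. By Taylor's formula, up to an error tending to zero in $L^1$,

$$
\dot\zeta_k=f_y\zeta_k+\tfrac12D^2f(v,z)^2+\psi_k\Big[f_u\xi+\sum_l\theta_l\big(f(u_l,\bar y)-f(\bar u,\bar y)\big)\Big]\circ\pi_k .
$$

Using (5.2), (5.4) and Gronwall's lemma again, we obtain

$$
y^k=\bar y+\varepsilon z_{v_k}+\varepsilon^2\zeta\circ\pi_k+o(\varepsilon^2)\quad\text{uniformly}. \tag{5.5}
$$

By Lemma 4.2(i), the terms of (2.2) not involving $K$, including $-\phi(\bar y(T))$, add up to at most $\varepsilon^2\Gamma_0+o(\varepsilon^2)$.

*Step 3: mixed constraints.* The controls $u_l\circ\pi_k$ violate them by $O(\varepsilon)$ and have total weight $O(\varepsilon^2)$.

On $W_k$, a constraint active at $\tau^\pm$ satisfies

$$
c_j(u^k,y^k)=\varepsilon(Y_j+c_{j,u}\xi)\circ\pi_k+o(\varepsilon)=o(\varepsilon).
$$

The other constraints are negative there, and $W_k$ has measure $O(\varepsilon)$.

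Outside $W_k$, up to an error $o(\varepsilon^2)$ in $L^1$,

$$
c_j(u^k,y^k)=\big(\tfrac12\bar c_j+\varepsilon\omega_j^{v_k}\big)+\big(\tfrac12\bar c_j+\varepsilon^2\varrho_j\big),\qquad \varrho_j=c_{j,u}\xi+c_{j,y}\zeta+\tfrac12D^2c_j(v,z)^2 .
$$

The positive part of the first bracket has integral $o(\varepsilon^2)$, by Lemma 4.2(iv) and the choice of $R$. The same holds for the second bracket by dominated convergence, since $\varrho_j\in L^1$ vanishes where $\bar c_j=0$. Thus the mixed constraints contribute $o(\varepsilon^2)$ to (2.2).

*Step 4: state constraints.* In view of (5.5), inequality (5.3) follows from this claim: if $\pi_k(t_k)\to\hat t$ and the numbers $x_k=\varepsilon^{-2}(\bar g_i+\varepsilon h_i^{v_k})(t_k)$ are bounded below, then $\hat t\in\hat\Delta_i$ and $\limsup x_k\le X_i(\hat t)$. Passing to subsequences, we distinguish two cases.

Suppose that $t_k$ lies in no $V_k(\tau^\pm)$ for which $g_i$ is sharp. Lemma 4.2(iii) gives $x_k\le\bar g_i(t_k)/(2\varepsilon^2)+o(1)$. Hence $\limsup x_k\le0$, $\bar g_i(t_k)=O(\varepsilon^2)$, and $t_k$ tends to a point of $\Delta_i$. If this point is some $\tau\in\mathcal T$, then $t_k=\tau$ or $t_k$ is on a flat side, because on a sharp side we would have $|\bar g_i(t_k)|\ge\beta\varepsilon^{4/3}$. In all these situations $\hat t\in\hat\Delta_i$ and $X_i(\hat t)=0$.

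Suppose now that $t_k=\tau+\varepsilon s_k\in V_k(\tau^\pm)$, with $g_i$ sharp. By Lemma 4.2(iii) at $t=\tau$, we have $h_i^{v_k}(\tau)\le o(\varepsilon)$. By Lemma 4.2(ii),

$$
x_k\le\varepsilon^{-2}\bar g_i(t_k)+s_k\big(g^{(1)}_{i,u}w+g^{(1)}_{i,y}z(\tau)\big)+o(1+|s_k|).
$$

If $\dot{\bar g}_i(\tau^\pm)\ne0$, the first term is at most $-\beta|s_k|/\varepsilon$. Then $s_k\to0$ and $\limsup x_k\le0=X_i(\tau,0)$. Otherwise $x_k\le X_i(\tau,s_k)+o(1+s_k^2)$, so $s_k$ is bounded. The claim follows because $X_i(\tau,s)\le X_i(\tau,\pm R)$ for $\pm s\ge R$.

*Step 5: multipliers.* The set of all $(\Gamma_0,\dots,\Gamma_r)$ is convex, as one sees by concatenating families with scaled weights. The second term of (5.3) is the maximum of $\sum_i\int\Gamma_i\,d\hat\mu_i$ over the weak\* compact convex set of nonnegative measures $\hat\mu_i$ on $\hat\Delta_i$ with total mass at most $K$. By the minimax theorem [15], one such $\hat\mu$ satisfies

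$$
\Gamma_0+\sum_i\int\Gamma_i\,d\hat\mu_i\ge0\quad\text{for all variations}. \tag{5.6}
$$

Let $\hat p,\hat\lambda$ solve the linear equations

$$
\hat p(\hat t)=\phi_y+\int_{\hat t}^T\chi(\hat pf_y+\hat\lambda c_y)+\int_{(\hat t,T]}d\hat\mu\,g_y,\qquad\hat\lambda=-\hat pf_uS .
$$

Let $p,\lambda$ be their restrictions to the slow points, and let $\mu$ be the image of $\hat\mu$ when the inserted intervals are collapsed. Integrating $\hat p\zeta'$ by parts turns (5.6) into

$$
\begin{aligned}
0\le{}&\tfrac12Q(v)-\alpha\|v\|_2^2+\int d\hat\mu\,X+\int_{\hat I}\hat\lambda Y\\
&+\int_{\hat I}\sum_l\theta_l\big(H(u_l,\bar y,\hat p)-H(\bar u,\bar y,\hat p)-\alpha|u_l-\bar u|^2\big).
\end{aligned} \tag{5.7}
$$

The first line does not depend on the variation, and $\theta_l\ge0$ is arbitrary. So the last bracket is a.e. nonnegative for each admissible $u_l$. Use countably many measurable selections that are pointwise dense in $\{u:|u-\bar u|\le\delta,\ c(u,\bar y)\le0\}$. We find that $\hat p$ satisfies $\mathrm{Min}(\alpha,\delta)$ a.e. on $\hat I$. Multiplying the KKT equation by $S$ shows that its multiplier is $\hat\lambda$.

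Hence $(p,\mu,\lambda)\in\mathcal M_\alpha$. Moreover, the restriction $\sigma$ of $\hat\mu$ to $\{\tau\}\times[-R,R]$ is an unfolding, with $P=\hat p$ and $\Lambda=\hat\lambda$ a.e. on that interval.

*Step 6: identification of the curvature.* Wherever $M_i(s)\ne0$, we have

$$
X_i'=s\ddot{\bar g}_i+g^{(1)}_{i,u}w+g^{(1)}_{i,y}z(\tau).
$$

On sharp sides this is the definition. On flat sides both members vanish by (4.1), except at avoidable touch points, where $\sigma_i=0$.

If $\lambda_j(\tau^\pm)>0$, then $\bar c_j$ vanishes on that side near $\tau$. So $c_j$ is flat, and $Y_j\le0$ by (4.1). Hence $\Lambda Y\le NY$.

At $\tau^\pm$ we have $\ddot{\bar g}=g^{(1)}_u\dot{\bar u}+g^{(1)}_yf$ and $\dot{\bar c}=c_u\dot{\bar u}+c_yf$. By (3.4),

$$
\int d\sigma\,X+\int_{-R}^R\Lambda Y\le\int\Big[(Mg^{(1)}_u+Nc_u)(w+s\dot{\bar u})+(Mg^{(1)}_y+Nc_y)(z(\tau)+sf)\Big]ds .
$$

By (3.3), the right side equals $\frac12\kappa_\tau[\sigma](z(\tau))$. Now (5.7), for the empty variation, gives $\Omega(v)\ge2\alpha\|v\|_2^2$. □

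### 5.3. Proof of the sufficient condition

Suppose that quadratic growth fails. Then there are feasible $(u_k,y_k)$ with

$$
\|u_k-\bar u\|_\infty\to0,\qquad \varepsilon=\varepsilon_k:=\|u_k-\bar u\|_2>0,\qquad J(u_k)\le J(\bar u)+o(\varepsilon^2).
$$

Along a subsequence, $v_k=(u_k-\bar u)/\varepsilon\rightharpoonup v$ in $L^2$, and $z_k=(y_k-\bar y)/\varepsilon\to z=z_v$ uniformly. Write $c^k=c(u_k,y_k)$. Then $c^k=\bar c+\varepsilon(c_uv_k+c_yz_k)+o(\varepsilon)$ in $L^2$. Together with the first-order expansions of $J$ and $g$, this shows that $v\in\mathcal C$.

For any multiplier, set $e_k=\frac12H^0_{uu}(v_k)^2-\varepsilon^{-2}\lambda c^k$. The second-order expansion of the Lagrangian gives

$$
o(1)\ge\tfrac12Q(v)+\int_0^T\big(e_k-\tfrac12H^0_{uu}(v)^2\big)dt-\varepsilon^{-2}\int d\mu\,g(y_k). \tag{5.8}
$$

In particular, for every multiplier and every $j$,

$$
\int_0^T\lambda_j|c_j^k|\,dt=O(\varepsilon^2). \tag{5.9}
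$$

For a multiplier in $\mathcal M_\alpha$, $\alpha\ge 0$, Lemma 2.2 gives

$$
e_k\ge(\alpha-o(1))|v_k|^2-C|z_k|(|v_k|+|z_k|). \tag{5.10}
$$

If $v=0$, take $\alpha>0$ as in (5.1). Then (5.8) and (5.10) give $0\ge\alpha$, a contradiction.

Hence $v\ne0$. Choose a multiplier in $\mathcal M_0$ and unfoldings $\sigma_\tau$, supported in some $[-R,R]$, such that

$$
Q(v)+\sum_\tau\kappa_\tau[\sigma_\tau](z(\tau))>0 .
$$

Let $W_k^\tau=[\tau-R\varepsilon,\tau+R\varepsilon]$ and $W_k=\bigcup_\tau W_k^\tau$. The following two estimates contradict (5.8):

$$
\liminf\int_{[0,T]\setminus W_k}e_k\ge\tfrac12\int_0^TH^0_{uu}(v)^2, \tag{5.11}
$$

$$
\liminf\Big(\int_{W_k^\tau}e_k-\varepsilon^{-2}\mu(\{\tau\})g(y_k(\tau))\Big)\ge\tfrac12\kappa_\tau[\sigma_\tau](z(\tau)). \tag{5.12}
$$

*Proof of (5.11).* If $H^0_{uu}$ is positive semidefinite, this is weak lower semicontinuity. Otherwise let $\lambda^*$ come from the first alternative of (A4), and put

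$$
U(t)=\{w:\ c_{j,u}(t)w=0\text{ whenever }\lambda_j(t)+\lambda_j^*(t)>0\}.
$$

If $w\in U(t)$, then $w$ or $-w$ is a critical direction for the finite-dimensional problem in $\mathrm{Min}(0,\delta)$. The second-order necessary condition for that problem shows that $H^0_{uu}\ge0$ on $U(t)$.

By (5.9) and (2.3), $c_{j,u}(v_k-v)\to0$ in measure on $\{\lambda_j+\lambda_j^*>0\}$. By (A1)(i), $\operatorname{dist}(v_k-v,U(t))\to0$ in measure. This distance therefore tends to zero uniformly outside some sets $B_k\supset W_k$ whose measure tends to zero. By (5.10), $\liminf\int_{B_k\setminus W_k}e_k\ge0$. Outside $B_k$,

$$
e_k\ge\tfrac12H^0_{uu}(v)^2+H^0_{uu}(v,v_k-v)-o(1)|v_k-v| .
$$

Integrating and using weak convergence gives (5.11).

*Proof of (5.12).* On $W_k^\tau$, write $s=(t-\tau)/\varepsilon$ and $\Psi^s=M(s)g^{(1)}+N(s)c$. Feasibility gives $\int d\sigma_\tau(s)\,g(y_k(\tau+\varepsilon s))\le0$. By (3.4), this means

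$$
-\mu(\{\tau\})g(y_k(\tau))\ge\int_{W_k^\tau}\big(\Psi^s(u_k,y_k)-N(s)c^k\big)dt. \tag{5.13}
$$

Put

$$
a=u_k(t)-\bar u(\tau^\pm)=\varepsilon v_k+O(\varepsilon),\qquad b=y_k(t)-\bar y(\tau)=\varepsilon(z(\tau)+sf)+o(\varepsilon).
$$

On $W_k^\tau$ we have $\|a\|_\infty\to0$, $\int|a|^2=O(\varepsilon^2)$ and $\int|b|^2=O(\varepsilon^3)$. Hence $\int\mathcal R(a,b)=o(\varepsilon^2)$.

At $(\bar u(\tau^\pm),\bar y(\tau))$, the function $\Psi^s$ vanishes by Definition 3.1(a) and complementarity, and $\Psi_u^s$ vanishes by (3.3). Therefore

$$
\Psi^s(u_k,y_k)=\Psi^s_yb+\tfrac12\Psi^s_{uu}(a)^2+O(\mathcal R(a,b)). \tag{5.14}
$$

Next, $\int_{W_k^\tau}(\lambda_j-\lambda_j(\tau^\pm))|c_j^k|\ge-o(\varepsilon^2)$. This is clear on a side where $\lambda_j(\tau^\pm)=0$, and follows from (5.9) on a side where $\lambda_j(\tau^\pm)>0$. Thus

$$
\varepsilon^2\int_{W_k^\tau}e_k\ge\int_{W_k^\tau}\big(\tfrac12H^0_{uu}(\tau^\pm)(a)^2-\lambda(\tau^\pm)c^k\big)dt-o(\varepsilon^2). \tag{5.15}
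$$

Add (5.13) and (5.15), and insert (5.14). The matrix $H^0_{uu}(\tau^\pm)+\Psi^s_{uu}$ is the Hessian of $H^0$ for $(P(s),\Lambda(s))$, and $\lambda(\tau^\pm)+N(s)=\Lambda(s)$. By Definition 3.1(b) and Lemma 2.2, the corresponding terms together are at least $-C\mathcal R(a,b)$. What remains is

$$
\int_{W_k^\tau}\Psi_y^s\,b\,dt=\tfrac12\varepsilon^2\kappa_\tau[\sigma_\tau](z(\tau))+o(\varepsilon^2).
$$

This proves (5.12), and the theorem. □

## 6. Computation of the curvature term

### 6.1. Explicit formulas

**Proposition 6.1.** *Assume (A1)(i) and (A3)(iii). Fix a multiplier in $\mathcal M_0$ and $\tau\in\mathcal T$, and let $\nu=\mu(\{\tau\})$.*

*(i) Suppose that $\bar u$ is continuous at $\tau$ and that exactly one state constraint is active there. Let $\Theta=\nu g^{(1)}_y-(\lambda(\tau^+)-\lambda(\tau^-))c_y$. Then*

$$
\kappa_\tau(x)=\sup_{s\in\mathbb R}\big(2s\,\Theta x+s^2\,\Theta f\big),
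$$

*which equals $(\Theta x)^2/|\Theta f|$ if $\Theta f<0$.*

*(ii) Suppose that $f$ is affine in $u$ and that no mixed constraint is active at $\tau^\pm$. For each sign, choose finitely many generators $e$ of the cone*

$$
\{e\ge0:\ e\,g^{(1)}_u(\tau^\pm)=0,\ \ e_i\dot{\bar g}_i(\tau^\pm)=0\text{ for all }i\},
$$

*and put $k_e(x)=\sup_{\pm s>0}e\,g^{(1)}_y(2sx+s^2f)$. Then, summing over the generators of both cones and with $0\cdot\infty=0$,*

$$
\kappa_\tau(x)=\sup\Big\{\sum_et_ek_e(x):\ t_e\ge0,\ \sum_et_ee\le\nu\Big\}.
$$

*Proof.* (i) Regard $\nu$ as a scalar. If $\nu=0$, both sides vanish. Otherwise, for any $\sigma$, the vector $P(s)$ is a convex combination of $p(\tau^-)$ and $p(\tau^+)$. Also, the derivative of the active constraint vanishes at $\tau$. So every $\sigma$ is an unfolding, and $N=-(M/\nu)(\lambda(\tau^+)-\lambda(\tau^-))$. By (3.4),

$$
\kappa_\tau[\sigma](x)=\nu^{-1}\int(2s\,\Theta x+s^2\,\Theta f)\,d\sigma .
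$$

(ii) Replacing $p(\tau^\pm)$ by $P(s)$ adds to $H$ the function $M(s)g^{(1)}$, which is affine in $u$. So (b) in Definition 3.1 is equivalent to $Mg^{(1)}_u=0$ a.e. Thus $\sigma$ is an unfolding iff its restriction to each open half-line takes values in the corresponding cone. Such a restriction has the form $\sum_ee\,\sigma_e$, with scalar measures $\sigma_e\ge0$. The remaining mass sits at $s=0$. Apply (3.4). □

**Proposition 6.2.** *The hypotheses of [4, Theorem 6.1(i) and Corollary 6.2] imply (A0)–(A4), and the unique multiplier belongs to $\mathcal M_\alpha$ for some $\alpha>0$. For $v\in\mathcal C$,*

$$
\Omega(v)=Q(v)-\sum_i\sum_\tau\mu_i(\{\tau\})\frac{\dot h_i^v(\tau)^2}{\ddot{\bar g}_i(\tau)},
$$

*where $\tau$ runs over the touch points of $g_i$ with $\mu_i(\{\tau\})>0$. Hence those two results follow from Theorem 5.1.*

*Proof.* Under those hypotheses the rank condition holds at all times, and (A1) and (A2) hold. The strengthened Legendre–Clebsch condition gives (A4) and the assertion on $\mathcal M_\alpha$.

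By [4, Lemma 2.3], the linearized constraints can be prescribed freely near their contact sets. So a touch point without an atom is avoidable. The other touch points are assumed in [4] to satisfy $\ddot{\bar g}_i(\tau)<0$, which gives (A3)(i). By the convention of [4, Section 5.1], they are endpoints of two arcs with constant active set. On each of these arcs, $\bar u$ is given by the implicit function theorem, as in the proof of [4, Proposition 3.6]. The Jacobian used there remains invertible at the endpoint. So $\bar u$ is $C^1$ up to the endpoint, and (A3)(iii) holds.

At $\tau\in\mathcal T$, (3.3) and the rank condition force $N=0$, and $M_i=0$ for first-order constraints. For the other constraints $g_i^{(1)}$ does not depend on $u$, so $\sigma_i$ is arbitrary. Hence

$$
\kappa_\tau(z_v(\tau))=\sum_{i:\,q_i\ge2}\mu_i(\{\tau\})\sup_s\big(2s\,\dot h_i^v(\tau)+s^2\,\ddot{\bar g}_i(\tau)\big).
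$$

If $\tau$ lies on a boundary arc of $g_i$, both derivatives vanish. At a touch point, the supremum is the stated quotient. □

### 6.2. Examples

**Example 6.3** (curvature at the entry point of a first-order constraint). The time interval is $[-1,1]$. Let $b\not\equiv0$ be smooth with support in $(-1,-\frac12)$, and let $\nu>0$. Consider

$$
\dot y_1=u_1+b(t)u_3,\qquad\dot y_2=1+u_2,\qquad y(-1)=(0,-1),
$$

$$
g=y_1-\tfrac12y_2^2,\qquad c=-u_1,\qquad \phi=0,
$$

$$
\ell=\tfrac12(g^{(1)})^2-g+\tfrac12u_2^2+\tfrac12u_3^2-\nu b(t)u_3 .
$$

For $\bar u=(t_+,0,0)$ we have $\bar g=-\frac12\min(t,0)^2$ and $\bar c=-t_+$. The only junction time is $0$, where the control leaves its bound and the state enters a boundary arc. It is degenerate, since $g^{(1)}_u=-c_u$ there.

Take $\mu=\mathbf 1_{[0,1]}dt+\nu\delta_0$ and $\lambda=\nu\mathbf 1_{[-1,0]}$. After an integration by parts, the Lagrangian minus $J(\bar u)$ equals

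$$
\tfrac12\int_{-1}^1\big((g^{(1)}(u,y)-\dot{\bar g})^2+u_2^2+u_3^2\big)dt-\tfrac\nu2y_2(0)^2 .
$$

So $(\mu,\lambda)$ defines a multiplier, and with $z=z_v$,

$$
Q(v)=\int_{-1}^1\big((\dot h^v)^2+v_2^2+v_3^2\big)dt-\nu z_2(0)^2 .
$$

The multiplier is unique. Indeed, the difference $(\mu',\lambda')$ of two multipliers satisfies $\lambda'(t)=\mu'((t,1])$ and $b(t)\mu'((t,1])=0$. Since $\lambda'=0$ on $(0,1]$ and $\mu'$ is carried by $[0,1]$, both vanish.

Condition (A1)(ii) holds for a small positive multiple of $(1,0,-Cb)$, with $C$ large. The other hypotheses are immediate, and $H$ is strongly convex in $u$. Proposition 6.1(i) gives $\kappa_0(x)=\nu x_2^2$. Hence $\Omega(v)>0$ for $v\ne0$, and quadratic growth holds for every $\nu>0$.

There is no touch point, so the form used in [4] reduces to $Q$. But $v=(\mathbf 1_{[0,1]},\mathbf 1_{[-1,0]},0)$ is critical, and $Q(v)=\frac43-\nu$ is negative for $\nu>\frac43$.

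**Example 6.4** (hypothesis (A3)(i) cannot be dropped, even at a touch point without an atom). On $[-2,1]$, let $\dot y=u\in\mathbb R^2$ and $y(-2)=(-\frac12,0)$. Take

$$
g_1=y_1,\qquad g_2=y_1+ty_2-t^4,\qquad J=\int_{-2}^1\big(\tfrac12|u|^2-y_1\big)dt-\tfrac14y_2(1)^2 .
$$

Let $\bar y=(-\frac12\min(t+1,0)^2,\,0)$. Then

$$
J(u)-J(\bar u)=\tfrac12\|u-\bar u\|_2^2-\tfrac14y_2(1)^2-\int_{-1}^1y_1\,dt. \tag{6.1}
$$

The unique multiplier is $\mu_1=\mathbf 1_{[-1,1]}dt$, $\mu_2=0$. All hypotheses hold, except (A3)(i) at the touch point $0$ of $g_2$. There is no atom, so $\Omega=Q$. The direction $v=(0,1)$ is critical, and $Q(v)=3-\frac92<0$.

Nevertheless, quadratic growth holds. If not, take a sequence as in Section 5.3. Feasibility gives $-y_1\ge(ty_2-t^4)_+$. If $z_2(0)\ne0$, the last term of (6.1) is at least $\beta\varepsilon^{5/3}$, which is impossible. So $z_2(0)=0$, and therefore $z_2(1)^2\le1$. Then (6.1) is at least $\frac14\varepsilon^2+o(\varepsilon^2)$, a contradiction.

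## 7. Final remark

The results concern weak local solutions with a fixed initial state and a free final state. We have not treated the endpoint constraints and strong minima of [2, 3], nor the shooting algorithm of [4]. Example 6.4 shows that some restriction on tangential contacts is needed for the curvature term (3.2). We do not claim that (A2), (A4) or the exponents in (A3) are optimal.
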